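# A Short Proof that Bellman Optimal Policies Are Optimal Robust Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose observations are perturbed by an adversary need not have an optimal robust policy (ORP). Li et al. (2025) showed that the Bellman optimal policy is an ORP when perturbations preserve the optimal actions. They also related its action-value function to their consistent adversarial robust (CAR) operator. We derive this theorem from one telescoping sum, without operator inversion or any theory of optimal adversaries. The proof covers all history-dependent randomized policies and gives a necessary and sufficient condition for an ORP to exist. One clause of the theorem, on general adversaries, depends on the meaning of optimality and on tie-breaking. We prove it for ORPs in the full policy class, with ties broken by an ORP, and refute the broader readings. We also shorten the proof that robustness requires small error in the infinity norm.

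## 1 Introduction

Small changes to the observations of a reinforcement learning agent can destroy its performance. Zhang et al. (2020) modeled such attacks by the state-adversarial Markov decision process (SA-MDP). They found that, in this model, there may be no policy that is best in the worst case from every initial state.

Li et al. (2024, 2025) recovered existence by restricting the adversary. In their Intrinsic State-adversarial MDP (ISA-MDP), a perturbed state has the same optimal actions as the true state. Their main theorem and its corollary (Li et al., 2025, Section 4.2) say that the Bellman optimal function $Q^*$ is then the optimal adversarial action-value function, that it is fixed by the CAR operator, and that its greedy policy is an ORP. The theorem also has a fixed-point clause for general SA-MDPs.

Their proof imports two results on adversarial Bellman equations and attaches a linear operator $\mathcal L^{\pi\circ\nu}$ to each policy and adversary. Three further lemmas show that $I-\gamma\mathcal L^{\pi\circ\nu}$ has a positive inverse. A resolvent computation then compares the greedy policy with each stationary competitor, and a separate argument handles state values.

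We compare every policy with $Q^*$ instead. *A policy under attack is still a policy of the original MDP, so it cannot exceed $Q^*$. A greedy policy under an intrinsic attack still takes only optimal actions, so it attains $Q^*$.* Both statements follow from the same identity.

**Contributions.**

- We prove the ISA-MDP theorem and its corollary from the Bellman equation alone, for every tie-breaking rule and against all history-dependent randomized competitors.
- We prove the clause on general SA-MDPs by showing that an ORP, whenever it exists, loses nothing to the adversary. Counterexamples show that our conventions for this clause are needed. In particular, its restatement in the appendix of Li et al. (2025) is false.
- We reprove the necessity of the infinity norm using an MDP in which $Q^*$ equals the reward.

The complete proof of the main theorem is Appendix A.

## 2 Related Work

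**Optimal Policies under State Adversaries.** The closest work is Li et al. (2025) and its conference version (Li et al., 2024). The intrinsic neighborhood, the CAR operator and the results reproved here are theirs, and we know of no other proof of those results. Zhang et al. (2020) noted that a fixed policy and adversary merge into a single policy, which we also use. Their Theorem 5 bounds the loss under attack by the variation of the policy over perturbation sets, so it already implies that a policy constant on those sets loses nothing. Examples without an ORP were given by Zhang et al. (2020) for stationary policies, by Han et al. (2022) for several agents, and by Kaplowitz et al. (2026, Theorem 2.3) for history-dependent policies.

**Tools from Dynamic Programming.** Our techniques are classical. Lemma A.1 is the performance difference identity (Kakade and Langford, 2002) with an optimal policy as reference. Lemma A.3 adapts Blackwell's (1962) device of testing a policy against itself delayed by one step. Definition 6 is an analogue, for overlapping perturbation sets, of state abstractions that preserve an optimal action (Li, Walsh and Littman, 2006). We prove what we need from these sources.

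## 3 Preliminaries

**Markov Decision Process (MDP).** Let the state space $\mathcal S\subset\mathbb R^d$ be Borel and the action space $\mathcal A$ be finite and ordered. Let $r$ be a bounded measurable reward, $\mathbb P$ a transition kernel and $\gamma\in[0,1)$. The class $\Pi$ consists of all non-stationary randomized policies, that is, sequences of kernels $\pi_t(\cdot\mid s_0,a_0,\dots,s_t)$. We write $V^\pi(s)$ for the expectation of $\sum_{t\ge0}\gamma^t r(s_t,a_t)$ from $s_0=s$, and $Q^\pi(s,a)$ for this expectation when $a_0$ is set to $a$.

Let $Q^*$ be the bounded measurable solution of the Bellman equation
$$
Q^*(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V^*(s'),\qquad V^*(s)=\max_a Q^*(s,a). \tag{1}
$$
It exists and is unique because the right side is a $\gamma$-contraction in the supremum norm. The familiar equality $Q^*=\max_{\pi\in\Pi}Q^\pi$ follows from Lemma A.1. Define the *gap* and the set of optimal actions by
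$$
G(s,a)=V^*(s)-Q^*(s,a)\ge0,\qquad \mathcal A^*(s)=\{a: G(s,a)=0\}.
$$
A *greedy policy* of a function $Q$ is a measurable map $f:\mathcal S\to\mathcal A$ with $f(s)\in\arg\max_aQ(s,a)$. It is deterministic and stationary. Choosing the first maximizer gives one.

**State-adversarial Markov Decision Process (SA-MDP).** Each state $s$ has a set $B(s)\subset\mathcal S$ of permitted observations, with $s\in B(s)$. The usual choice is the ball $B_\epsilon(s)=\{o\in\mathcal S:\|o-s\|\le\epsilon\}$. An *adversary* is a measurable map $\nu$ with $\nu(s)\in B(s)$. The attacked policy $\pi\circ\nu$ applies $\pi$ to the history $(\nu(s_0),a_0,\dots,\nu(s_t))$, while rewards and transitions depend on the true states. Thus $\pi\circ\nu\in\Pi$.

A policy $\pi^*\in\Pi$ is an *ORP* if
$$
\inf_\nu V^{\pi^*\circ\nu}(s)\ \ge\ \inf_\nu V^{\pi\circ\nu}(s)\qquad\text{for all }\pi\in\Pi,\ s\in\mathcal S.
$$
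The *optimal adversarial action-value function* is $Q_{rob}=\sup_{\pi\in\Pi}\inf_\nu Q^{\pi\circ\nu}$, taken pointwise. Li et al. write it as $Q^{\pi^*\circ\nu^*(\pi^*)}$, where $\nu^*(\pi)$ is a strongest adversary for $\pi$. We do not need strongest adversaries to exist.

## 4 Optimal Robustness through the Bellman Gap

This section recalls the two notions introduced by Li et al. (2025), states their theorem, and explains the property on which our proof rests. We then examine the scope of the statement.

### 4.1 The ISA-MDP and the CAR Operator

**Definition 1 (ISA-MDP).** The intrinsic neighborhood of $s$ is
$$
B^*(s)=\{o\in B(s):\mathcal A^*(o)=\mathcal A^*(s)\}.
$$
The ISA-MDP is the SA-MDP whose perturbation sets are the $B^*(s)$.

**Definition 2 (CAR Operator).** Given an SA-MDP, a function $Q$ and a greedy policy $f$ of $Q$, set
$$
(\mathcal T_{car}Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}\Big[\min_{o\in B(s')}Q\big(s',f(o)\big)\Big].
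$$
We say that *ties are broken by $f$*. In the ISA-MDP, the minimum is over $B^*(s')$.

**Remark 3.** The original definition writes $\arg\max_aQ(o,a)$ for $f(o)$ and leaves ties unspecified. Wherever we apply the operator, the integrand is $V^*$ or the transition is deterministic, so the expectation is well defined.

### 4.2 Consistent Policies and the Main Theorem

**Theorem 4 (Relation between $Q^*$ and $Q_{rob}$).**

1. *If an SA-MDP has an ORP, then $Q_{rob}=Q^*$ and some greedy policy $\pi^*$ of $Q^*$ is an ORP. Moreover, $Q_{rob}$ is a fixed point of $\mathcal T_{car}$ with ties broken by $\pi^*$.*
2. *In the ISA-MDP, $Q^*$ is a fixed point of $\mathcal T_{car}$ however ties are broken. Moreover, $Q^*=Q_{rob}=Q^{\pi^*\circ\nu}$ for every greedy policy $\pi^*$ of $Q^*$ and every adversary $\nu$.*

**Corollary 5 (A Deterministic Stationary ORP).** *In the ISA-MDP, every greedy policy $\pi^*$ of $Q^*$ satisfies*
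$$
V^{\pi^*\circ\nu}(s)\ge V^{\pi\circ\nu'}(s),\qquad Q^{\pi^*\circ\nu}(s,a)\ge Q^{\pi\circ\nu'}(s,a)
$$
*for all $\pi\in\Pi$, all $s$ and $a$, and all adversaries $\nu,\nu'$.*

The original corollary is the case $\nu=\nu^*(\pi^*)$, $\nu'=\nu^*(\pi)$. Both results come from the following property.

**Definition 6 (Consistent Policy).** A measurable map $f:\mathcal S\to\mathcal A$ is *consistent* in an SA-MDP if $f(o)\in\mathcal A^*(s)$ whenever $o\in B(s)$.

The loss of any policy is its expected discounted sum of gaps. Gaps are nonnegative, and a consistent policy incurs none under any attack. Hence
$$
Q^{\pi\circ\nu'}\le Q^*=Q^{f\circ\nu}.
$$
Part 2 and Corollary 5 follow because greedy policies are consistent in the ISA-MDP. Part 1 follows because the first decision of any ORP yields a consistent policy. Appendix A gives the proofs, which also establish the following criterion.

**Corollary 7 (Existence Criterion).** *An SA-MDP has an ORP if and only if it has a consistent policy.*

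For finite $\mathcal S$, the condition says that the states which can produce any given observation have an optimal action in common.

### 4.3 Scope of the Fixed-point Statement

Part 1 assumes an ORP over $\Pi$, the class used in the original corollary, and lets an ORP break ties. Neither convention can be dropped, and neither part can be strengthened to uniqueness.

**Proposition 8 (Limits of Theorem 4).** *Each of the following occurs with $\mathcal S$ a compact interval, two actions and $B=B_\epsilon$.*

1. *An ORP exists, but $\mathcal T_{car}Q_{rob}\ne Q_{rob}$ for some tie-breaking rule.*
2. *One policy attains $Q_{rob}$ at every $(s,a)$ and has the best worst-case value at every state among stationary policies. Yet $\mathcal T_{car}Q_{rob}\ne Q_{rob}$ for every tie-breaking rule.*
3. *In an ISA-MDP, $\mathcal T_{car}$ has a fixed point other than $Q^*$.*

The examples are in Appendix B.

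**Remark 9.** The appendix of Li et al. (2025) restates part 1 assuming only that $\max_\pi\min_\nu Q^{\pi\circ\nu}$ exists. Item 2 refutes that version. The argument given there replaces a maximum over actions at the true state by the action that is greedy at the perturbed state, and this step fails in our example. Item 3 shows that the phrase "the fixed point" in the original theorem means "a fixed point", which is what its proof addresses.

## 5 Robustness under Small Approximation Error

Theorem 4 concerns $Q^*$ itself. Li et al. (2025, Section 5.1.1) also showed that the robustness of an approximation depends on the norm in which it is accurate. Their example requires solving a control problem on an interval, but the dynamics turn out to be unnecessary.

Let $m$ be Lebesgue measure, and let $\|h\|_p^p=\sum_a\int|h(s,a)|^p\,ds$. For a function $Q$ with greedy policy $f$, put
$$
\mathcal S^Q_{sub}=\{s:G(s,f(s))>0\},\qquad
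\mathcal S^{Q,\epsilon}_{adv}=\{s:G(s,f(o))>0\text{ for some }o\in B_\epsilon(s)\}.
$$

**Theorem 10 (Robustness Requires the Infinity Norm).** *There is an MDP on $\mathcal S=[-1,1]$ with the following properties for all $0<\epsilon\le1$ and $\delta>0$.*

1. *For each $1\le p<\infty$, some continuous $Q$ has $\|Q-Q^*\|_p\le\delta$ and $m(\mathcal S^Q_{sub})\le\delta$, but $m(\mathcal S^{Q,\epsilon}_{adv})=m(\mathcal S)$.*
2. *Every measurable $Q$ with $\sup|Q-Q^*|\le\delta$ has $m(\mathcal S^Q_{sub})\le2\delta$ and $|m(\mathcal S^{Q,\epsilon}_{adv})-2\epsilon|\le2\delta$.*

The proof is in Appendix C. As in the original proof, part 2 uses the error bound at every state. For continuous $Q$, this is equivalent to a bound on the essential supremum.

## 6 Conclusion and Future Work

The Bellman optimal policy is robust in the ISA-MDP because no permitted observation makes it take a suboptimal action. The existence of a policy with this property is also necessary for an ORP over $\Pi$. Proposition 8 shows that optimality among stationary policies is a weaker requirement, and we leave its characterization open.

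## Appendix A. Proof of the Main Theorem

### A.1 The Gap Identity

**Lemma A.1.** *For every $\pi\in\Pi$,*
$$
V^*(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tG(s_t,a_t)\,\Big|\,s_0=s\Big],
$$
$$
Q^*(s,a)-Q^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^tG(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].
$$

*Proof.* By (1),
$$
r(s_t,a_t)+G(s_t,a_t)=V^*(s_t)-\gamma\,\mathbb E\big[V^*(s_{t+1})\mid s_t,a_t\big].
$$
Multiply by $\gamma^t$, take expectations and sum over $t\ge0$. Since $V^*$ is bounded, the right side telescopes to $V^*(s)$. This gives the first identity. For the second, apply the first with $a_0$ set to $a$, and subtract $G(s,a)$ from both sides. ∎

### A.2 The ISA-MDP

**Lemma A.2.** *Let $f$ be consistent in an SA-MDP. For all $\pi\in\Pi$ and all adversaries $\nu,\nu'$,*
$$
V^{\pi\circ\nu'}\le V^*=V^{f\circ\nu},\qquad Q^{\pi\circ\nu'}\le Q^*=Q^{f\circ\nu}. \tag{2}
$$
*In particular, $f$ is an ORP and $Q_{rob}=Q^*$. Also, $f$ is greedy for $Q^*$, and $\mathcal T_{car}Q^*=Q^*$ with ties broken by $f$.*

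*Proof.* Apply Lemma A.1 to $\pi\circ\nu'$ and to $f\circ\nu$. The gaps are nonnegative for the former and zero for the latter, which gives (2). Since $s\in B(s)$, the policy $f$ is greedy. Finally, $Q^*(s',f(o))=V^*(s')$ for every $o\in B(s')$, so $\mathcal T_{car}Q^*$ is the right side of (1). ∎

*Proof of Theorem 4(2) and Corollary 5.* Let $\pi^*$ be greedy for $Q^*$. If $o\in B^*(s)$, then $\pi^*(o)\in\mathcal A^*(o)=\mathcal A^*(s)$. So $\pi^*$ is consistent in the ISA-MDP, and Lemma A.2 applies. ∎

### A.3 General SA-MDPs

**Lemma A.3.** *If an SA-MDP has an ORP $\pi$, then $V^{\pi\circ\nu}=V^*$ for every adversary $\nu$, and a consistent policy exists.*

*Proof.* Let $D=\sup_{s,\nu}\big(V^*(s)-V^{\pi\circ\nu}(s)\big)$. It is finite because $r$ is bounded, and each difference is nonnegative by Lemma A.1.

Fix $s$ and $a\in\mathcal A^*(s)$. Let $\pi'\in\Pi$ play $a$ at time $0$, whatever it observes, and start $\pi$ afresh at time $1$. For every $\nu$,
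$$
V^{\pi'\circ\nu}(s)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V^{\pi\circ\nu}(s')\ge Q^*(s,a)-\gamma D=V^*(s)-\gamma D.
$$
Since $\pi$ is an ORP, $\inf_\nu V^{\pi\circ\nu}(s)\ge V^*(s)-\gamma D$ as well. As $s$ was arbitrary, $D\le\gamma D$, so $D=0$.

Let $f(o)$ be the first action to which $\pi_0(\cdot\mid o)$ gives positive probability. This map is measurable. Given $s$ and $o\in B(s)$, let $\nu$ send $s$ to $o$ and fix all other states. Keeping only the term $t=0$ in Lemma A.1 gives
$$
0=V^*(s)-V^{\pi\circ\nu}(s)\ge\pi_0\big(f(o)\mid o\big)\,G\big(s,f(o)\big).
$$
Hence $G(s,f(o))=0$, and $f$ is consistent. ∎

*Proof of Theorem 4(1) and Corollary 7.* If an ORP exists, Lemma A.3 gives a consistent policy $\pi^*$, and Lemma A.2 gives every assertion of part 1. Conversely, a consistent policy is an ORP by Lemma A.2. ∎

**Remark.** If the given ORP $\pi$ is stationary, even randomized, then $Q^{\pi\circ\nu}=r+\gamma\,\mathbb E\,V^{\pi\circ\nu}=Q^*$ for every $\nu$. Its own adversarial action-value function is therefore the fixed point in part 1.

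## Appendix B. Proof of Proposition 8

In all three examples, $\gamma=1/2$ and $\epsilon=2$, so that $B(s)=\mathcal S$.

For items 1 and 2, take $\mathcal S=[-1,1]$ and $\mathcal A=\{-1,+1\}$. Every transition leads to state $1$, and $r(s,a)=a\,g(s)$ for a function $g$ with $g(1)=1$. Then $Q^*(s,a)=a\,g(s)+1$ solves (1).

Under every adversary, the constant policy $+1$ has value $g(s)+1$ and action-value function $Q^*$. By Lemma A.1, it therefore attains $Q_{rob}=Q^*$. If the greedy policy $f$ in Definition 2 takes the value $-1$ anywhere, then
$$
(\mathcal T_{car}Q^*)(s,a)=a\,g(s)+\tfrac12Q^*(1,-1)=Q^*(s,a)-1. \tag{3}
$$

**Item 1.** Let $g(s)=\max\{s,0\}$. The constant policy $+1$ is consistent, hence an ORP. The actions tie at $0$, and choosing $f(0)=-1$ gives (3).

**Item 2.** Let $g(s)=s$. Every greedy policy has $f(-1)=-1$, so (3) always holds. Let $\pi$ be any stationary randomized policy, and let $c\in[-1,1]$ be its mean action at observation $0$. The adversary $\nu\equiv0$ gives $V^{\pi\circ\nu}(s)=(s+1)c\le s+1$. So the constant policy $+1$ has the best worst-case value among stationary policies at every state.

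**Item 3.** Take $\mathcal S=[0,1]$, $\mathcal A=\{0,1\}$, next state $s'=a$, and $r(s,a)=a(12s-3)$. Equation (1) is solved by $Q^*(s,0)=3$ and $Q^*(s,1)=12s+6$. Thus $\mathcal A^*(s)=\{1\}$ and $B^*(s)=\mathcal S$ for all $s$.

Now let $Q(s,0)=-2$ and $Q(s,1)=12s-4$. Its greedy action is $0$ at state $0$ and $1$ at state $1$, so the minimum in Definition 2 runs over both actions. Therefore
$$
(\mathcal T_{car}Q)(s,0)=\tfrac12\min\{-2,-4\}=-2,\qquad
(\mathcal T_{car}Q)(s,1)=12s-3+\tfrac12\min\{-2,8\}=12s-4.
$$
So $Q$ is a second fixed point. ∎

## Appendix C. Proof of Theorem 10

Take $\mathcal A=\{-1,+1\}$ and $r(s,a)=as$, and let every transition lead to state $0$. Then $Q^*(s,a)=as$ solves (1), and $\mathcal A^*(s)=\{\operatorname{sign}s\}$ for $s\ne0$. The set $\mathcal S^{Q,\epsilon}_{adv}$ is a union of nondegenerate intervals, so it is measurable.

**Part 1.** Choose an integer $n\ge1/\epsilon$ and let $N=\{\pm1/n,\pm2/n,\dots,\pm1\}$. Put $\eta=\min\{\delta,\delta^p/2^{p+1}\}$. Let $\phi:\mathcal S\to[0,1]$ be continuous, with $\phi=1$ on $N$ and $m(\{\phi>0\})\le\eta$. Define $Q=(1-2\phi)Q^*$.

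Then $\|Q-Q^*\|_p^p\le2^{p+1}\eta\le\delta^p$. Also $\mathcal S^Q_{sub}\subset\{\phi>0\}$, which has measure at most $\delta$. Every $s\ne0$ lies within $\epsilon$ of some $o\in N$ of the same sign. There $Q(o,\cdot)=-Q^*(o,\cdot)$, so $f(o)=-\operatorname{sign}s$. Hence $\mathcal S^{Q,\epsilon}_{adv}=\mathcal S\setminus\{0\}$.

**Part 2.** If $|o|>\delta$, then $Q(o,\operatorname{sign}o)>0>Q(o,-\operatorname{sign}o)$, so $f(o)=\operatorname{sign}o$. This gives $\mathcal S^Q_{sub}\subset[-\delta,\delta]$ and
$$
\{s:0<|s|<\epsilon-\delta\}\ \subset\ \mathcal S^{Q,\epsilon}_{adv}\ \subset\ [-\epsilon-\delta,\ \epsilon+\delta].
$$
For the left inclusion, use the observation $o=s-\epsilon\operatorname{sign}s$. For the right inclusion, note that if $|s|>\epsilon+\delta$, then every $o\in B_\epsilon(s)$ has the sign of $s$ and satisfies $|o|>\delta$. Taking measures completes the proof. ∎
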